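# The Bit Complexity of Federated Hypergradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel optimization is used, among other things, to down-weight mislabeled samples that the server cannot inspect. Its costly step is the hypergradient, which involves the inverse of a Hessian spread over the clients. Li, Pei and Huang proposed an iterative and a non-iterative estimator, aiming at communication sublinear in the model dimension $d$. We determine the optimal number of bits for both kinds of estimator, up to constant factors.

Let $l\le d$ be the outer dimension and $\kappa$ the condition number. Let $k$ be the least degree of a polynomial that approximates $1/\lambda$ within $\epsilon$ on $[1,\kappa]$. For every fixed $\kappa>1$ and every fixed accuracy $\epsilon<1$ outside an explicit geometric sequence, the complexity is $\Theta(d\,(l/d)^{1/(k+1)})$. For non-iterative estimators and $k\ge1$, it is $\Theta(d^2(l/d)^{1/\lceil k/2\rceil})$. The bounds have no logarithmic factors and do not depend on the number of clients. The upper bounds need no sparsity, and the lower bounds allow arbitrary messages and unlimited computation.

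## 1 Introduction

In federated learning the training data stay with the clients, so the server cannot check their labels. Li, Pei and Huang [1] proposed to learn sample weights that make the trained model perform well on the server's validation set. This is a bilevel problem, and they identified the hypergradient as its communication bottleneck.

The guarantees for their two compressed estimators require structure: heavy coordinates in the transmitted vectors, or a Hessian of small stable rank. Other estimators avoid these assumptions, but their communication bounds are at least linear in $d$ [2, 3, 4]. This leaves a basic question: *how many bits does a hypergradient cost, and how much does iteration help?*

The answer is governed by polynomial approximation. Replacing the inverse Hessian by a polynomial of degree $k$ leaves products of at most $k$ Hessians. Compressing a vector to $s$ numbers before each multiplication amplifies the noise by about $(d/s)^{k+1}$. The noise is nearly isotropic, however, so only an $l/d$ fraction reaches the output. Balancing these factors gives $s=d(l/d)^{1/(k+1)}$. Our main work is to prove that no protocol does better. The contributions are as follows.

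1. We determine the bit complexity of hypergradient estimation over all interactive protocols. Its exponent is a step function of the accuracy, and we locate every step exactly.
2. We determine the complexity of non-iterative estimation. For $k\ge1$ it is never sublinear in $d$ without further structure, and for odd $k$ it is the square of the iterative complexity.
3. We show that both results remain tight when $d$ is replaced by a stable-rank bound on the unregularized Hessians. The lower bounds also hold for finding a stationary point, and for reweighting samples with contradictory labels.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm. $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Related Works

**Federated Bilevel Optimization.** The iterative estimator of [1] sends about $\tau^{-1}\log d$ numbers per step if every vector has a coordinate carrying a $\tau$ fraction of its energy. In general one can only take $\tau=1/d$. The non-iterative estimator sends $O(r_s^3)$ numbers, where $r_s$ is the stable rank of the Hessian. Strong convexity forces $r_s\ge d/\kappa^2$. The methods in [2, 3] exchange full Hessian-vector products, and [4] trades shorter messages for more rounds.

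**Sketching.** Our estimators adapt the products of independent sketches used for Schatten norms by Li, Nguyen and Woodruff [6] and, with multiple passes, by Braverman et al. [7]. We combine them with stochastic rounding and variable-length coding, as in [8].

**Communication Complexity.** Our lower bounds concern products of $k$ orthogonal matrices held alternately by two players. The case $k=0$ is inner-product estimation, and $k=l=1$ is an estimation version of the vector-in-subspace problem. For the latter in dimension $n$, Raz [9] gave an $O(\sqrt n)$ protocol, Klartag and Regev [10] proved $\Omega(n^{1/3})$, and Wang [11] recently proved $\Omega(\sqrt n)$. To our knowledge, the tight bounds for $k\ge2$ are new. The Forrelation-type bounds of [15, 16] have similar exponents. Their promise gaps shrink exponentially in $k$, and lifting them to communication enlarges the dimension or the number of factors, so they do not directly give our results.

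We borrow several ideas. Averaging a vanishing Hermite moment over all rectangles of a protocol comes from Wang [11], who also lifts the inputs to Gaussians. Wang controls moments of every order, whereas we need only the second, in the spirit of Vidick's proof for gap Hamming distance [14]. Shifting the estimated quantity by padding follows Hadar et al. [12]. For two Gaussian factors, our Proposition 7 is essentially their bound. For four factors, it parallels the level-two bound of Girish et al. [13], which has logarithmic losses. The passage from approximate degree to tridiagonal and block tridiagonal matrices follows Montanaro and Shao [17].

## 3 Preliminaries

**Federated Bilevel Optimization.** A server holds $F$, and each of $M\ge2$ clients holds a function $g_i$. The problem is
$$\min_{x\in\mathbb R^l}h(x):=F(x,y_x),\qquad y_x=\arg\min_{y\in\mathbb R^d}\frac1M\sum_{i=1}^Mg_i(x,y).$$
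At a point $(x,y_x)$ known to everyone, put $H_i=\nabla^2_{yy}g_i$, $J_i=\nabla^2_{xy}g_i\in\mathbb R^{l\times d}$ and $b=\nabla_yF$. Let $H$ and $J$ be the client averages. Implicit differentiation [5] gives
$$\nabla h(x)=\nabla_xF-\theta,\qquad \theta:=JH^{-1}b.$$
The server knows $\nabla_xF$, so its task is to estimate $\theta$.

**Protocols.** The parties have public and private coins and unlimited computation. They exchange bits, whose senders and receivers are determined by the earlier bits and the public coins. All maps are measurable. The cost is the worst-case total number of bits. A protocol is *$\epsilon$-accurate* if the server's output satisfies $\mathbb E\|\hat\theta-\theta\|^2\le\epsilon^2$ on every admissible input.

A protocol is *non-iterative* if the server sends nothing and each client sends at most one message, whose length is determined by the public coins. This is the pattern of Algorithm 3 in [1], once the state and the seeds are shared.

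**Polynomial Approximation.** For $\kappa>1$ and $k\ge0$, Chebyshev's formula [18] states that
$$E_k:=\min_{\deg p\le k}\ \max_{\lambda\in[1,\kappa]}\Big|\frac1\lambda-p(\lambda)\Big|=\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k.$$
By the alternation theorem, the error of the best polynomial takes the values $\pm E_k$ with alternating signs at $k+2$ points. We set $E_{-1}=1$.

## 4 Federated Hypergradient Estimation with Few Bits

Write $K_i=(H_i-I)/(\kappa-1)$, and let $K$ be the client average. The parameters $\kappa$, $B$ and $r$ are bounds on the data, stated in Section 5.1. The case without structure is $r=d$.

Let $\sum_{j=0}^kp_jt^j$ be the best approximation of $1/(1+(\kappa-1)t)$ on $[0,1]$. Then
$$\Big\|\theta-\sum_{j=0}^kp_jJK^jb\Big\|\le E_k.\tag{1}$$
It therefore suffices to estimate each $JK^jb$ without bias and with bounded variance.

> **Algorithm 1 (Polynomial estimator).** For each $j=0,\dots,k$, average $R$ independent runs of Algorithm 2 or Algorithm 3 to obtain $\bar z_j$. Output $\sum_jp_j\bar z_j$.

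Both subroutines use integers $1\le s_0,\dots,s_j\le r$ satisfying
$$\prod_{t=0}^j\frac r{s_t}\le\frac rl.\tag{2}$$
The public coins select independent uniform clients $i_1,\dots,i_{j+1}$. They also select independent matrices $\Phi_t\in\mathbb R^{s_t\times d}$ with independent uniform entries $\pm1/\sqrt{s_t}$. Put
$$A_0=\Phi_0b,\qquad A_t=\Phi_tK_{i_t}\Phi_{t-1}^T\quad(1\le t\le j),\qquad A_{j+1}=J_{i_{j+1}}\Phi_j^T.$$
Client $i_t$ can compute $A_t$, and $\mathbb E[A_{j+1}\cdots A_0]=JK^jb$.

For an array $Z$ with $D$ entries, let $\mathcal Q_\sigma(Z)$ round each entry, independently and without bias, to an adjacent multiple of $\sigma/\sqrt D$. Define the scales
$$\sigma_0=1,\qquad \sigma_{t+1}^2=4B^2\frac r{s_t}\sigma_t^2,\qquad \sigma_*=(2B)^{j+1}.$$

### 4.1 Hypergradient Estimation with an Iterative Algorithm

Take every $s_t=\lceil r(l/r)^{1/(k+1)}\rceil$. Then (2) holds for all $j\le k$.

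> **Algorithm 2 (Iterative product).**
> 1. The server sets $z_0=\mathcal Q_1(A_0)$.
> 2. For $t=1,\dots,j$, it sends $z_{t-1}$ to client $i_t$, who returns $z_t=\mathcal Q_{\sigma_t}(A_tz_{t-1})$.
> 3. It sends $z_j$ to client $i_{j+1}$, who returns the output $z_{j+1}=\mathcal Q_{\sigma_*}(A_{j+1}z_j)$.

### 4.2 Hypergradient Estimation with a Non-iterative Algorithm

Use degree $k=2m$ with $m\ge1$. Take $s_t=r$ for even $t$, and $s_t=\lceil r(l/r)^{1/m}\rceil$ for odd $t$. Then (2) holds for all $j\le2m$.

> **Algorithm 3 (Non-iterative product).**
> 1. For $t=1,\dots,j$, client $i_t$ sends $\hat A_t=\mathcal Q_{B\sqrt r}(A_t)$.
> 2. At the same time, client $i_{j+1}$ sends $\hat A_{j+1}=\mathcal Q_{B\sqrt l}(A_{j+1})$.
> 3. The server sets $z_0=A_0$, computes $z_t=\hat A_tz_{t-1}$, and outputs $z_{j+1}$.

## 5 Communication Analysis

### 5.1 Assumptions

**Assumption 1.** $I\preceq H\preceq\kappa I$ with $\kappa>1$, and $\|J\|\le1$, $\|b\|\le1$.

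**Assumption 2.** For a constant $B\ge3$ and an integer $r$ with $l\le r\le d$, every client satisfies
$$0\preceq K_i\preceq BI,\qquad \|K_i\|_F^2\le B^2r,\qquad \|J_i\|\le B.$$

Assumption 1 is the normalized form of the usual strong convexity, smoothness and boundedness conditions. In Assumption 2, $r$ plays the role of the stable rank of a local Hessian after the ridge term is removed. For $r=d$ the Frobenius condition is automatic.

Let $\mathsf C(\epsilon)$ be the least cost of an $\epsilon$-accurate protocol under these assumptions. Let $\mathsf C_{\rm ni}(\epsilon)$ be the least cost of a non-iterative one. In Theorems 1 and 2, the implied constants depend only on $\kappa$, $\epsilon$ and $B$.

### 5.2 Complexity of Iterative Estimation

**Theorem 1.** *If $k\ge0$ and $E_k<\epsilon<E_{k-1}$, then*
$$\mathsf C(\epsilon)=\Theta\big(r\,(l/r)^{1/(k+1)}\big).$$
*The upper bound uses $k+1$ rounds of exchange with the server.*

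*Remark 1.* Whenever $l=o(d)$, every fixed accuracy is attainable with $o(d)$ bits. No heavy-hitter or low-rank condition is needed.

### 5.3 Complexity of Non-iterative Estimation

**Theorem 2.** *If $m\ge1$ and $E_{2m}<\epsilon<E_{2m-2}$, then*
$$\mathsf C_{\rm ni}(\epsilon)=\Theta\big(r^2(l/r)^{1/m}\big).$$

*Remark 2.* For $\kappa=4$, $l=1$ and $r=d$, the two theorems give the following costs.

| Accuracy $\epsilon$ | Iterative | Non-iterative |
|---|---|---|
| $(1/8,\ 3/8)$ | $\Theta(d^{1/2})$ | $\Theta(d)$ |
| $(1/24,\ 1/8)$ | $\Theta(d^{2/3})$ | $\Theta(d)$ |
| $(1/72,\ 1/24)$ | $\Theta(d^{3/4})$ | $\Theta(d^{3/2})$ |
| $(1/216,\ 1/72)$ | $\Theta(d^{4/5})$ | $\Theta(d^{3/2})$ |
| $(1/648,\ 1/216)$ | $\Theta(d^{5/6})$ | $\Theta(d^{5/3})$ |

Appendix A proves both upper bounds.

### 5.4 Lower Bounds for All Protocols

The lower bounds hold uniformly in all parameters.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for all $0<\gamma<1$.*

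*a) If $k\ge0$ and $\epsilon\le(1-\gamma)E_{k-1}$, then*
$$\mathsf C(\epsilon)+k+2\ge c_0\,r\,(\gamma^4l/r)^{1/(k+1)}.$$

*b) If $m\ge1$ and $\epsilon\le(1-\gamma)E_{2m-2}$, then*
$$\mathsf C_{\rm ni}(\epsilon)+2m+1\ge\frac{c_0}m\,r^2(\gamma^4l/r)^{1/m}.$$

*Proof sketch.* We build an instance in which $\theta$ equals $E_{k-1}$ times a product of $k+2$ factors, held alternately by two players. After public random rotations, the distribution of the output depends only on this product. Padding expresses the slope of the expected output, at any interior point, as a correlation under independent Gaussian inputs.

For fixed $k$ and a $c$-bit protocol, hypercontractivity bounds that correlation by $O(c^{(k+2)/2})$. A second-moment argument improves this to $O(c^{(k+1)/2})$, which yields the exact exponent. Appendices B, C and D give the full proof.

At least one bit is needed when $\epsilon<1$, since otherwise the server cannot distinguish $J$ from $-J$. The additive terms can therefore be absorbed, and Theorem 3 implies the lower bounds in Theorems 1 and 2.

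**Corollary 4.** *The lower bounds of Theorems 1 and 2 also hold for:*

*a) the total communication needed to find $\hat x$ with $\mathbb E\|\nabla h(\hat x)\|^2\le\epsilon^2$, even when $F$ and all $g_i$ are quadratic;*

*b) the hypergradient of a ridge regression problem in which $x$ reweights pairs of samples with contradictory labels.*

## 6 Conclusion

We determined the number of bits needed for a federated hypergradient, with and without iteration. At fixed accuracy and small outer dimension, iteration always achieves the sublinear communication sought in [1]. Without structure, a non-iterative estimator cannot do so once $\epsilon<E_0$.

The results are worst-case statements, and we report no experiments. The constants in the upper bounds grow exponentially with $k$, and the cost of obtaining $(x,y_x)$ is not included. The exact cost at the thresholds themselves, and for intermediate numbers of rounds, remains open.

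## References

[1] J. Li, J. Pei, H. Huang. Communication-efficient robust federated learning with noisy labels. KDD, 2022.

[2] D. A. Tarzanagh, M. Li, C. Thrampoulidis, S. Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. ICML, 2022.

[3] P. Xiao, K. Ji. Communication-efficient federated hypergradient computation via aggregated iterative differentiation. ICML, 2023.

[4] Y. He, J. Hu, X. Huang, S. Lu, B. Wang, K. Yuan. Distributed bilevel optimization with communication compression. ICML, 2024.

[5] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

[6] Y. Li, H. L. Nguyen, D. P. Woodruff. On sketching matrix norms and the top singular vector. SODA, 2014.

[7] V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. P. Woodruff, L. Yang. Matrix norms in data streams: Faster, multi-pass and row-order. ICML, 2018.

[8] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnović. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

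[9] R. Raz. Exponential separation of quantum and classical communication complexity. STOC, 1999.

[10] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

[11] C. Wang. Tight bounds on the randomized communication complexity of vector-in-subspace. arXiv:2610.30052, 2026.

[12] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

[13] U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. FOCS, 2023.

[14] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. Chicago J. Theoret. Comput. Sci., 2012.

[15] N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC, 2021.

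[16] A. A. Sherstov, A. A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. STOC, 2021.

[17] A. Montanaro, C. Shao. Quantum and classical query complexities of functions of matrices. STOC, 2024.

[18] G. Meinardus. *Approximation of Functions: Theory and Numerical Methods.* Springer, 1967.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[20] A. D. Flaxman, A. T. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.

## A Proof for the Two Algorithms

**Lemma 5.** *In Algorithms 2 and 3, $\mathbb Ez_{j+1}=JK^jb$ and $\mathbb E\|z_{j+1}\|^2\le2\sigma_*^2$. Every transmitted array can be encoded with at most three bits per entry in expectation.*

*Proof.* Given the sketches and clients, the output has mean $A_{j+1}\cdots A_0$, which proves unbiasedness. From now on, fix the clients.

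Put $w_0=b$ and $w_t=K_{i_t}\Phi_{t-1}^Tz_{t-1}$. For $t\le j$, write $z_t=\Phi_tw_t+\xi_t$. The vector $w_t$ is independent of $\Phi_t$, and $\xi_t$ is centered given both. We prove by induction that
$$\mathbb E\|w_t\|^2\le\sigma_t^2,\qquad \mathbb E[\xi_t\xi_t^T\mid\Phi_t]\preceq\frac{\sigma_t^2}{s_t}I.\tag{3}$$
Both bounds hold at $t=0$. Suppose they hold at $t$. Then $\mathbb E\|z_t\|^2\le2\sigma_t^2$. For fixed $w$, the vector $\Phi_t^T\Phi_tw$ has mean $w$ and covariance
$$\frac1{s_t}\Big(\|w\|^2I+ww^T-2\operatorname{diag}(ww^T)\Big)\preceq\frac{2\|w\|^2}{s_t}I.$$
Also $\mathbb E\|Y\Phi_t^T\|_F^2=\|Y\|_F^2$ for every fixed matrix $Y$ with $d$ columns. Hence
$$\mathbb E\|Y\Phi_t^Tz_t\|^2\le\mathbb E\|Yw_t\|^2+\frac{3\sigma_t^2}{s_t}\|Y\|_F^2.\tag{4}$$
For $t<j$, taking $Y=K_{i_{t+1}}$ gives $\mathbb E\|w_{t+1}\|^2\le B^2(1+3r/s_t)\sigma_t^2\le\sigma_{t+1}^2$.

The rounding errors of $\mathcal Q_\sigma$ are conditionally independent, with variance at most $\sigma^2/(4D)$. For Algorithm 2, this gives the second bound in (3) directly. For Algorithm 3, the conditional covariance of $\xi_{t+1}$ is at most $B^2r\|z_t\|^2I/(4s_ts_{t+1})$. Since $z_t$ is independent of $\Phi_{t+1}$, averaging gives that bound again. This completes the induction.

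By (2), $l\sigma_t^2/s_t\le(4B^2)^t$. Apply (4) for $t=j,j-1,\dots,0$ with $Y=J_{i_{j+1}}K_{i_j}\cdots K_{i_{t+1}}$. These matrices satisfy $\|Y\|_F^2\le lB^{2(j-t+1)}$, so
$$\mathbb E\|A_{j+1}z_j\|^2\le B^{2j+2}\Big(1+3\sum_{t=0}^j4^t\Big)=\sigma_*^2.$$
The last rounding adds at most $\sigma_*^2/4$ in Algorithm 2. In Algorithm 3 it adds at most $B^2l\sigma_j^2/(2s_j)\le\sigma_*^2$.

Finally, every array $Z$ passed to $\mathcal Q_\sigma$ satisfies $\mathbb E\|Z\|_F^2\le\sigma^2$. For Algorithm 2 we have just shown this. For Algorithm 3 it holds because sketching preserves the expected squared Frobenius norm. Encode an integer $n$ by a sign bit, $|n|$ ones and a zero. The expected total length is at most $2D+D\,\mathbb E\|Z\|_F/\sigma\le3D$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Use degree $k$ for Theorem 1 and degree $k=2m$ for Theorem 2. Put $\Delta=\epsilon^2-E_k^2>0$. By (1) and Lemma 5, Algorithm 1 has mean squared error at most
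$$E_k^2+\frac2R\sum_{j=0}^kp_j^2(2B)^{2j+2}.$$
Choose the constant $R$ so that the second term is at most $\Delta/2$.

The number $n_0$ of encoded arrays is then constant. Give an array with $D$ entries a fixed slot of $\lceil6Dn_0/\Delta\rceil$ bits and an overflow flag. By Markov's inequality, some slot overflows with probability at most $\Delta/2$. In that case the server outputs zero, which has error at most $1$. The resulting protocol is $\epsilon$-accurate.

In Algorithm 2, every array has $O(r(l/r)^{1/(k+1)})$ entries. In Algorithm 3, every array has $O(r^2(l/r)^{1/m})$ entries. These bounds include the last array because $l\le r$. ∎

## B Proof for the Gaussian Correlation Bound

We use two standard facts about Gaussian measure [19]. If a closed set has measure at least $1/2$, the distance to it exceeds $u$ with probability at most $e^{-u^2/2}$. A polynomial $P$ of degree $D$ satisfies $\|P\|_{L^4}\le3^{D/2}\|P\|_{L^2}$. The next lemma is a form of the classical tail estimate for Gaussian polynomials, with the constants we need.

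**Lemma 6.** *Let $N,\tau\ge2$, let $X$ be standard Gaussian, and suppose $\Pr[X\in\mathcal A]\ge e^{-N\tau}$. Let $P$ have degree at most $D\le2N$, and let $P_D$ be its homogeneous part of degree $D$. Then*
$$\mathbb E\big[|P|\bigm|\mathcal A\big]\le e^{3N}\tau^{D/2}\|P\|_{L^2},\tag{5}$$
*and, for $D\ge1$,*
$$\mathbb E\big[|P|\bigm|\mathcal A\big]\le(4N\tau)^{D/2}\max_{\|v\|\le1}|P_D(v)|+e^{3N}\tau^{(D-1)/2}\|P\|_{L^2}.\tag{6}$$

*Proof.* Let $P^{(i)}$ be the Hermite component of degree $i$. Then $\mathbb E\|\nabla^jP\|_F^2/j!=\sum_i\binom ij\|P^{(i)}\|_{L^2}^2$. By Markov's inequality, the closed set
$$\mathcal S=\Big\{y:\ \sum_{j=0}^D\frac{\|\nabla^jP(y)\|_F^2}{j!}\le2^{D+1}\|P\|_{L^2}^2\Big\}$$
has measure at least $1/2$. Let $\delta$ be the distance from $X$ to $\mathcal S$. Then $\Pr[\delta^2>2N\tau+2u\mid\mathcal A]\le e^{-u}$. A standard exponential variable has $L^j$ norm at most $j$, so
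$$\mathbb E[\delta^{2j}\mid\mathcal A]\le(2N\tau+2j)^j\le(4N\tau)^j\qquad(j\le2N).$$

Expand $P(X)$ in a Taylor series at a nearest point of $\mathcal S$. By Cauchy–Schwarz, the terms of order at most $D'\le D$ have total absolute value at most
$$2^{(D+1)/2}\|P\|_{L^2}\Big(\sum_{j\le D'}\frac{\delta^{2j}}{j!}\Big)^{1/2}.$$
The conditional mean of this expression is at most $2^{N+1/2}e^{2N}\tau^{D'/2}\|P\|_{L^2}\le e^{3N}\tau^{D'/2}\|P\|_{L^2}$. Taking $D'=D$ proves (5). For (6), take $D'=D-1$ and bound the remaining term by $\delta^D\max_{\|v\|\le1}|P_D(v)|$. ∎

Now let Alice hold standard Gaussian vectors $X_1,\dots,X_p$ and let Bob hold $X'_1,\dots,X'_{p'}$, all independent, with $p,p'\ge1$. Put
$$N=p+p',\qquad \mathbf x=X_1\otimes\cdots\otimes X_p,\qquad \mathbf x'=X'_1\otimes\cdots\otimes X'_{p'}.$$
Suppose the two tensor spaces are identified by a fixed isometry, and let $W=\langle\mathbf x,\mathbf x'\rangle$.

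**Proposition 7.** *If Alice outputs $\phi\in[-1,1]$ after a randomized protocol of cost $c$, then*
$$|\mathbb E[W\phi]|\le C^N(1+c/N)^{q/2}$$
*with $q=N-1$. If only Bob speaks, the bound holds with $q=p'$.*

*Proof.* **Step 1: moments on one side of a rectangle.** Let $\tau\ge2$, and let $\mathcal A$ be a set of Alice's inputs of measure at least $e^{-N\tau}$. Define
$$\Gamma=\bigotimes_{j=1}^p(X_jX_j^T-I),\qquad \mu=\mathbb E[\mathbf x\mid\mathcal A],\qquad \Sigma=\mathbb E[\Gamma\mid\mathcal A].$$
Since $\mathbb E\,\mathbf x\mathbf x^T=I$, applying (5) to $\langle v,\mathbf x\rangle$ for unit vectors $v$ gives
$$\|\mu\|\le C^N\tau^{p/2}.\tag{7}$$

For a symmetric matrix $Q$, consider the polynomial $\langle Q,\Gamma\rangle$. Each $X_jX_j^T-I$ has second-moment operator of norm at most $2$, so this polynomial has $L^2$ norm at most $2^{p/2}\|Q\|_F$. Its part of degree $2p$ is $\mathbf x^TQ\mathbf x$, whose absolute value on the unit ball is at most $p^{-p}\|Q\|$. Since $(4N/p)^p\le e^{4N}$, inequality (6) gives
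$$|\langle Q,\Sigma\rangle|\le C^N\big(\tau^p\|Q\|+\tau^{p-1/2}\|Q\|_F\big).\tag{8}$$

**Step 2: the negative part is small.** For a unit vector $v$, the polynomial $\langle v,\mathbf x\rangle^2-v^T\Gamma v$ has degree at most $2p-2$. Its $L^2$ norm is at most $3^p+2^{p/2}$. By (5) and Jensen's inequality,
$$v^T\Sigma v\ge\langle v,\mu\rangle^2-C^N\tau^{p-1}.$$
Let $Z\succeq0$ be the negative part of $\Sigma-\mu\mu^T$. We have shown that $\|Z\|\le C^N\tau^{p-1}$. By (7) and (8),
$$\|Z\|_F^2=\langle Z,\mu\mu^T-\Sigma\rangle\le C^N\big(\tau^{2p-1}+\tau^{p-1/2}\|Z\|_F\big).$$
Solving this quadratic inequality, we obtain
$$\Sigma+Z\succeq\mu\mu^T,\qquad \|Z\|\le C^N\tau^{p-1},\qquad \|Z\|_F\le C^N\tau^{p-1/2}.\tag{9}$$

**Step 3: one rectangle.** Let $\mathcal R=\mathcal A\times\mathcal A'$ have positive measure, and set $\tau=2+N^{-1}\ln(1/\Pr\mathcal R)$. Steps 1 and 2 apply to both sides, and primes denote Bob's quantities. The players' inputs remain independent given $\mathcal R$. Positive semidefinite matrices have nonnegative inner product, so
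$$\mathbb E[W\mid\mathcal R]^2=\langle\mu\mu^T,\mu'\mu'^T\rangle\le\langle\Sigma+Z,\Sigma'+Z'\rangle.$$
By (8) and (9), each of $\langle\Sigma,Z'\rangle$, $\langle Z,\Sigma'\rangle$ and $\langle Z,Z'\rangle$ is at most $C^N\tau^{N-1}$. Therefore
$$\mathbb E[W\mid\mathcal R]^2\le\mathbb E[\langle\Gamma,\Gamma'\rangle\mid\mathcal R]+C^N\tau^{N-1}.\tag{10}$$

**Step 4: all rectangles.** Let Alice announce a random sign with mean $\phi$, and fix all coins. The protocol partitions the inputs into at most $2^{c+1}$ rectangles, and the sign is constant on each.

For the rectangle $\mathcal R$ containing the input, $\ln(1/\Pr\mathcal R)$ exceeds $c+1+u$ with probability at most $e^{-u}$. Thus $\mathbb E\tau^j\le(3+c/N)^j$ for $1\le j\le N-1$. Moreover, $\mathbb E\langle\Gamma,\Gamma'\rangle=0$. Averaging (10) gives
$$\mathbb E\big[\mathbb E[W\mid\mathcal R]^2\big]\le C^N(1+c/N)^{N-1}.$$
Cauchy–Schwarz and averaging over the coins prove the first claim.

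If only Bob speaks, fix the coins and let $\mu'$ be the conditional mean of $\mathbf x'$ given his message. It is independent of $\mathbf x$, so
$$|\mathbb E[W\phi]|\le\mathbb E|\langle\mathbf x,\mu'\rangle|\le(\mathbb E\|\mu'\|^2)^{1/2}.$$
Bound (7) and the same moment estimate for $\tau$ prove the second claim. ∎

## C Proof for Products of Orthogonal Matrices

A *chain* of depth $k$ and width $n'$ consists of a unit vector $V_0\in\mathbb R^{n'}$, orthogonal matrices $V_1,\dots,V_k$, and a matrix $V_{k+1}\in\mathbb R^{l\times n'}$ with orthonormal rows. Its *value* is $w=V_{k+1}\cdots V_0$. Alice holds the factors of even index, and Bob holds those of odd index.

**Proposition 8.** *Let $k\ge0$, $N=k+2$, $1\le l\le n$ and $0<\gamma<1$. Suppose a protocol of cost $c$ lets Alice output $\hat w$ with $\mathbb E\|\hat w-w\|^2\le(1-\gamma)^2$ on every chain of depth $k$ and width $n+l+1$. Then, for an absolute constant $c_1>0$,*
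$$c+N\ge c_1N(\gamma^4l\,n^k)^{1/q}$$
*with $q=k+1$. If only Bob speaks, the bound holds with $q=\lfloor N/2\rfloor$.*

*Proof.* **Step 1: symmetrization.** The players publicly draw independent Haar orthogonal matrices $O_0,\dots,O_k$. They run the protocol on
$$O_0V_0,\qquad O_jV_jO_{j-1}^T\quad(1\le j\le k),\qquad V_{k+1}O_k^T.$$
This group action preserves the value, and it is transitive on chains of a given value. To see this, first transform all middle factors into identities. The value then determines the Gram matrix of $V_0$ and the rows of $V_{k+1}$. A common orthogonal transformation therefore matches any two such chains.

It follows that the law of $\hat w$ depends only on $w$. For a measurable test $\phi=\phi(\hat w)\in[-1,1]$, write $\psi(w)=\mathbb E\phi$. This is a bounded measurable function on the unit ball of $\mathbb R^l$.

**Step 2: padding a Gaussian instance.** Put $\alpha=\gamma/4$, and fix $w$ with $\|w\|\le1-\alpha$. Give the players independent standard Gaussian factors: $X_0\in\mathbb R^n$, then $X_1,\dots,X_k\in\mathbb R^{n\times n}$, and $X_{k+1}\in\mathbb R^{l\times n}$. Let $U_j$ be the polar factor of $X_j$. The vector $S=U_{k+1}\cdots U_0$ is distributed as the first $l$ coordinates of a uniform unit vector in $\mathbb R^n$.

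By rotational invariance, $\mathbb E[X_j\mid U_j]=\rho_jU_j$, where $\rho_j$ is the mean of a uniformly chosen singular value $\varsigma$ of $X_j$. If the smaller dimension of $X_j$ is $t\le n$, then $\mathbb E\varsigma^2=n$ and $\mathbb E\varsigma^4=n(n+t+1)\le3n^2$. Hölder's inequality gives $\rho_j\ge\sqrt{n/3}$.

Choose a unit vector $y\in\mathbb R^{l+1}$ whose first $l$ coordinates are $w/(1-\alpha)$. Without communicating, the players form
$$V_0=\begin{pmatrix}\sqrt\alpha\,U_0\\ \sqrt{1-\alpha}\,y\end{pmatrix},\qquad V_j=U_j\oplus I_{l+1},\qquad V_{k+1}=\begin{pmatrix}\sqrt\alpha\,U_{k+1}&\sqrt{1-\alpha}\,I_l&0\end{pmatrix}.$$
This is a chain of value $w+\alpha S$. They run the symmetrized protocol on it.

Fix a coordinate $i$, and let $W=e_i^TX_{k+1}\cdots X_0$. In the expansion of $W$, each of the $k+1$ summation indices occurs once in a factor of Alice and once in a factor of Bob. Thus $W$ is the inner product of their tensor products in $(\mathbb R^n)^{\otimes(k+1)}$, and Proposition 7 applies. The unused rows of $X_{k+1}$ count as private coins. Conditioning on the polar factors gives
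$$\mathbb E[W\phi]=\Big(\prod_j\rho_j\Big)\,\mathbb E[S_i\,\psi(w+\alpha S)].$$
Bob holds $\lfloor N/2\rfloor$ factors. In both cases of the proposition, we conclude that
$$|\mathbb E[S_i\,\psi(w+\alpha S)]|\le C^Nn^{-N/2}(1+c/N)^{q/2}.\tag{11}$$

**Step 3: a bound on the slope.** Let $S^\circ$ be the first $l$ coordinates of a uniform point in the unit ball of $\mathbb R^n$. Define $\bar\psi(w)=\mathbb E\psi(w+\alpha S^\circ)$. If $w$ and $w+te_i$ have norm at most $1-\alpha$, then
$$\bar\psi(w+te_i)-\bar\psi(w)=\frac n\alpha\int_0^t\mathbb E[S_i\,\psi(w+ue_i+\alpha S)]\,du.$$
For smooth $\psi$ this is the divergence theorem, as used in [20]. Both sides integrate $\psi$ against finite signed measures, so the identity extends to bounded measurable $\psi$. By (11),
$$|\bar\psi(w+te_i)-\bar\psi(w)|\le\Lambda|t|,\qquad \Lambda:=\frac{C^N}{\gamma}\,n^{-k/2}(1+c/N)^{q/2}.\tag{12}$$

**Step 4: accuracy requires a large slope.** Put $a=(1-\alpha)/\sqrt l$. Draw $\nu$ uniformly from $\{\pm1\}^l$, independently of $S^\circ$, and run the protocol on a chain of value $a\nu+\alpha S^\circ$. Let $\phi_i$ be $\hat w_i/a$ clipped to $[-1,1]$. Conditioning on the other signs and applying (12) gives $\mathbb E[\nu_i\phi_i]\le a\Lambda$.

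Let $\Psi=l^{-1}\sum_i\nu_i\phi_i$. Clipping does not increase the distance to $a\nu$. Taking the inner product with the unit vector $\nu/\sqrt l$ therefore gives
$$(1-\alpha)(1-\Psi)\le\|\hat w-a\nu\|.$$
The right side has mean at most $1-\gamma+\alpha$, so $\mathbb E\Psi\ge\gamma/2$. Hence $\Lambda\ge\gamma\sqrt l/2$, which means
$$(1+c/N)^q\ge C^{-N}\gamma^4l\,n^k.$$
Since $N\le3q$, taking $q$-th roots finishes the proof. ∎

## D Proof for the Hypergradient Lower Bounds

**Lemma 9.** *For every $k\ge0$ there is a symmetric matrix $T$, indexed by $0,\dots,k$, such that*
$$I\preceq T\preceq\kappa I,\qquad (T^{-1})_{k0}=E_{k-1},\qquad T=I+\sum_{j=1}^kT_j,$$
*where each $T_j\succeq0$ is supported on the indices $\{j-1,j\}$.*

*Proof.* For $k=0$, take $T=(1)$. Otherwise let $p$ be the best approximation of $1/\lambda$ of degree at most $k-1$, with alternation points $\lambda_0<\dots<\lambda_k$. Choose $\omega_j$ proportional to $1/\prod_{i\ne j}(\lambda_j-\lambda_i)$, with $\sum_j|\omega_j|=1$. These weights alternate in sign and annihilate all polynomials of degree below $k$. Thus
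$$\Big|\sum_j\frac{\omega_j}{\lambda_j}\Big|=\Big|\sum_j\omega_j\Big(\frac1{\lambda_j}-p(\lambda_j)\Big)\Big|=E_{k-1}.$$

Put $D=\operatorname{diag}(\lambda_j)$, $v_j=\sqrt{|\omega_j|}$ and $u_j=\operatorname{sign}(\omega_j)v_j$. The vectors $v,Dv,\dots,D^kv$ are linearly independent, and the unit vector $u$ is orthogonal to the first $k$ of them. Gram–Schmidt therefore gives an orthonormal basis starting with $v$ and ending with $\pm u$. The matrix $T$ of $D$ in this basis is tridiagonal. Choosing the last sign suitably gives $(T^{-1})_{k0}=E_{k-1}$.

Finally, $T-I=LL^T$ for a lower bidiagonal $L$. This follows by taking a convergent subsequence of Cholesky factors of $T-I+\delta I$ as $\delta\downarrow0$. Each column of $L$ is supported within a pair of adjacent indices. Grouping the outer products of these columns gives the $T_j$. ∎

*Proof of Theorem 3.* In part (a), put $q=k+1$. In part (b), put $k=2m-1$ and $q=m$. If $r<3(k+1)$, both claims are trivial for $c_0\le1/18$. Otherwise set
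$$n=\Big\lfloor\frac r{3(k+1)}\Big\rfloor,\qquad l'=\min(l,n),\qquad n'=n+l'+1.$$
Then $(k+1)n'\le r$, while $n\ge r/(6(k+1))$ and $l'\ge l/(6(k+1))$.

Take a chain of depth $k$, width $n'$ and value $w\in\mathbb R^{l'}$. On $\mathbb R^{k+1}\otimes\mathbb R^{n'}$, define
$$\mathcal U=\operatorname{diag}(I,\ V_1,\ V_2V_1,\ \dots,\ V_k\cdots V_1),\qquad G_j=\mathcal U(T_j\otimes I)\mathcal U^T.$$
The nonzero blocks of $G_j$ are multiples of $I$, $V_j$ and $V_j^T$, so the owner of $V_j$ knows $G_j$. Put
$$H=I+\sum_jG_j=\mathcal U(T\otimes I)\mathcal U^T,\qquad b=e_0\otimes V_0,\qquad J=e_k^T\otimes V_{k+1}.$$
Assumption 1 holds, and
$$JH^{-1}b=(T^{-1})_{k0}\,V_{k+1}\cdots V_0=E_{k-1}\,w.$$
Extend to dimensions $d$ and $l$ by padding $H$ with an identity block and all other objects with zeros.

Alice simulates the server and $\lfloor M/2\rfloor$ clients, and Bob simulates the rest. Each player thus controls a fraction $\pi\ge1/3$ of the clients. The player gives each of them $H_i=I+\pi^{-1}\sum_jG_j$, summing over the indices that the player owns. The owner of $V_{k+1}$ gives its clients $J_i=\pi^{-1}J$, and the other clients receive $J_i=0$.

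The averages are $H$ and $J$. Also $0\preceq K_i\preceq3I$, $\operatorname{rank}K_i\le r$ and $\|J_i\|\le3$, so Assumption 2 holds.

An $\epsilon$-accurate protocol of cost $c$ now gives a chain protocol of cost at most $c$ with root mean squared error at most $1-\gamma$. If it is non-iterative, only Bob needs to speak. Proposition 8 yields
$$c+k+2\ge c_1(k+2)\,(6(k+1))^{-(k+1)/q}\,(\gamma^4l\,r^k)^{1/q}.$$
Substituting the two choices of $q$ proves (a) and (b). ∎

*Proof of Corollary 4.* For (a), use the matrices above and set
$$F=\tfrac12\|x\|^2+b^Ty,\qquad g_i=\tfrac12y^TH_iy+x^TJ_iy.$$
Then $\nabla h(x)=x-\theta$, so finding an $\epsilon$-stationary point is the same as estimating $\theta$ within $\epsilon$.

For (b), use half the squared loss and the ridge term $\frac12\|y\|^2$. Samples with label zero and weight one realize the positive semidefinite matrix $H_i-I$. For each row $u_t^T$ of $J_i$, add two samples with feature $\eta u_t$, labels $\pm1/\eta$ and weights $(1\mp x_t)/2$. Up to a constant, their combined loss is
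$$x_t\,u_t^Ty+\tfrac12\eta^2(u_t^Ty)^2.$$
Give the server one validation sample with feature $b$ and label $-1$.

At $x=0$ we have $y_x=0$, and the relevant derivatives are $b$, $J_i$ and $H_i+\eta^2J_i^TJ_i$. The target therefore moves by $O(\eta^2)$, uniformly over the instances. Build the instance with a slightly smaller condition number, for which $\epsilon<E_{k-1}$ still holds. For a sufficiently small constant $\eta$, both assumptions hold with the original $\kappa$, and the reduction retains a positive margin $\gamma$. ∎
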